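# How L-BFGS Escapes from Global Minima: The Condition Number Takes the Place of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which global minima are dynamically stable for L-BFGS with learning rate $\eta$ and memory $m$. The usual quasi-Newton heuristic predicts that all of them are, provided $\eta\le2$. We show that this prediction fails for every finite memory. For small $\eta$, stability is governed by the condition number $\kappa$ of the Hessian, and the threshold is $\kappa=(2+o(1))/\eta$. This is the threshold of gradient descent, with the condition number in place of the sharpness. In particular, for every $m$ and every sufficiently small $\eta$, standard L-BFGS has an exponentially divergent run on a strongly convex quadratic in two variables.

## 1 Introduction

An over-parameterized model has many global minima, and the optimizer decides which one is returned. Wu, Ma and E [1] proposed to study this choice by asking which minima are dynamically stable. For gradient descent (GD), the sharpness $a=\lambda_{\max}(H)$ of the Hessian $H$ must be at most $2/\eta$. For SGD, the non-uniformity of the sample Hessians also matters.

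They also considered quasi-Newton iterations $x_{t+1}=x_t-\eta D_t^{-1}\nabla f(x_t)$. If $D_t$ is treated as a fixed matrix close to $H$, the stability condition reduces to $\eta\le2$, whatever the minimum. They supported this prediction with an L-BFGS experiment and left its justification open.

The matrix of L-BFGS is not fixed, however. It is rebuilt from the last $m$ steps, and on a quadratic it depends on their directions but not on their lengths. The dynamics therefore stays nonlinear arbitrarily close to a minimum. So we ask: **which minima are stable for L-BFGS itself?**

For small learning rates the answer has a simple form. Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $H$. The minimum is stable if $\eta\kappa\le2$. Our main result is that it is unstable if $\eta\kappa\ge2+\varepsilon$, once $\eta$ is small in terms of $m$ and $\varepsilon$. To our knowledge, this is the first proof that deterministic L-BFGS with the standard scaling and a learning rate below 2 can diverge on a strongly convex quadratic.

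We first describe the mechanism in two variables and then state the threshold. We also prove stability in two other regimes: very long memory, and the unit learning rate in the plane.

## 2 The Mechanism of Instability

Write $u_t=x_t-x_{t-1}$ and $v_t=\nabla f(x_t)-\nabla f(x_{t-1})$. L-BFGS [2] with a constant learning rate is

$$x_{t+1}=x_t-\eta G_t\nabla f(x_t).\tag{1}$$

The first step is a gradient step, with $G_0=\gamma_0I$ and $\gamma_0>0$. For $t\ge1$, let $j=j(t)=\max\{1,t-m+1\}$. The matrix $G_t$ is obtained from $\gamma_tI$, where $\gamma_t=u_t^\top v_t/v_t^\top v_t$, by the updates

$$G\leftarrow\Big(I-\frac{u_iv_i^\top}{u_i^\top v_i}\Big)G\Big(I-\frac{v_iu_i^\top}{u_i^\top v_i}\Big)+\frac{u_iu_i^\top}{u_i^\top v_i},\qquad i=j,\dots,t.\tag{2}$$

The run stops if the gradient vanishes.

Consider $f(x)=\frac12x^\top Hx$ with $H=\operatorname{diag}(1/\kappa,1)$. In the variable $z=H^{1/2}x$, the loss is $\frac12\|z\|^2$ and the Newton step points at the origin. Call the first axis flat and the second sharp.

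**Intuitive explanation** Suppose that $\eta$ is small and that $z$ has a small positive slope. A divergent run repeats the following cycle.

1. L-BFGS follows the Newton direction, so its stored steps become nearly parallel. It forgets the curvature in the perpendicular direction, and the direction of its steps begins to oscillate.
2. The oscillation produces one step at an angle of order $\sqrt\eta$ from the flat axis. The scale $\gamma_t$ is read from this step, so it is of order $1/\eta$.
3. The next step is a jump across the flat axis, nearly perpendicular to the previous step. It reverses the slope of $z$ and increases the flat coordinate by a relative amount of order $\sqrt\eta$.
4. L-BFGS turns back toward the Newton direction, and the cycle repeats in mirror image.

The jump gains order $\sqrt\eta$, while the rest of the cycle loses only $O(m\eta\log(1/\eta))$.

**Formal argument** The proof rests on exact formulas. Let $H$ be positive definite, in any dimension. Let $e_t$ be a unit vector parallel to $z_t-z_{t-1}$, and put $P_t=I-e_te_t^\top$ and $Q_t=P_tP_{t-1}\cdots P_j$. For $M=H^{1/2}GH^{1/2}$, the update (2) reads $M-I\leftarrow P_i(M-I)P_i$. Hence, for $t\ge1$,

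$$z_{t+1}=(I-\eta M_t)z_t,\qquad M_t=I+Q_t(\gamma_tH-I)Q_t^\top,\qquad\gamma_t=\frac1{e_t^\top He_t}.\tag{3}$$

In the planar example, let $\theta_t$ and $\psi_t$ be the angles of $z_t$ and $e_t$ with the flat axis, taken modulo $\pi$. Put

$$n_t=(-\sin\psi_t,\cos\psi_t),\qquad b_t=z_t^\top n_t,\qquad R(\psi)=\sin^2\psi+\kappa^{-1}\cos^2\psi.$$

Since $P_t=n_tn_t^\top$, we have $M_t=e_te_t^\top+\rho_tn_tn_t^\top$, where

$$\rho_t-1=\Big(\frac{R(\psi_j+\pi/2)}{R(\psi_t)}-1\Big)\prod_{i=j}^{t-1}\cos^2(\psi_{i+1}-\psi_i).\tag{4}$$

It follows that

$$z_{t+1}=(1-\eta)z_t-\eta(\rho_t-1)b_tn_t,\tag{5}$$

$$\tan(\psi_{t+1}-\psi_t)=\rho_t\tan(\theta_t-\psi_t),\tag{6}$$

$$b_{t+1}=(1-\rho_t)\,b_t\cos(\psi_{t+1}-\psi_t).\tag{7}$$

For (7), note that $n_{t+1}$ is orthogonal to $M_tz_t=z_t+(\rho_t-1)b_tn_t$, and that $b_{t+1}=z_t^\top n_{t+1}$.

## 3 Linear Stability Analysis

Let $x^*$ be a global minimum with Hessian $H\succeq0$, $H\neq0$. As in [1], we replace the loss by its quadratic approximation. We translate so that $x^*=0$ and $f(x)=\frac12x^\top Hx$.

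**Definition 1** (Linear stability). The minimum is *linearly stable* for L-BFGS if for every $\gamma_0>0$ there is a constant $C$ such that $\|x_t\|^2\le C\|x_0\|^2$ for all $x_0$ and all $t$.

This is the notion of [1, Definition 2], with the length of the first gradient step regarded as part of the initialization.

**Definition 2.** Let $a$ and $\lambda$ be the largest and the smallest positive eigenvalues of $H$. The *condition number* of the minimum is $\kappa=a/\lambda$.

All steps lie in the range of $H$, so the component of $x_t$ in the kernel is constant. We may therefore restrict to the range and use (3). Likewise, a run that starts in the span of some eigenvectors stays there.

### 3.1 Limited-Memory BFGS

**Theorem 1.**

*(a) If $\eta\kappa\le2$, the minimum is linearly stable for every memory $m$.*

*(b) For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Suppose that $0<\eta\le1/2$ and*

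$$\eta\kappa\ge2+\varepsilon,\qquad m\sqrt\eta\,\log(1/\eta)\le c_\varepsilon.\tag{8}$$

*Then the minimum is not linearly stable. More precisely, there are $x_0$ and $\gamma_0>0$ such that*

$$f(x_t)\ge\tfrac12e^{c_\varepsilon\eta(t-1)}f(x_1)>0\qquad\text{for all }t\ge1.$$

Appendix A contains the proof. Part (a) is an elementary bound on $M_t$. Part (b) shows that this bound is asymptotically exact, including the constant 2. The constant $c_\varepsilon$ does not depend on the dimension or on $H$.

**The stability diagram of L-BFGS** Represent a minimum by the point $(a,\lambda)$. The stable region of GD is the strip $a\le2/\eta$. For fixed $m$ and $\eta\to0$, the stable region of L-BFGS is the wedge $a\le(2+o(1))\lambda/\eta$.

Neither region contains the other. L-BFGS is stable at arbitrarily sharp minima if they are well conditioned, which is consistent with the sharp solutions observed in [1]. It is unstable at arbitrarily flat minima if they are ill conditioned.

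### 3.2 Some Remarks

**The initialization** The divergent run starts with an empty memory. Its first step is, up to a relative error $O(\sqrt\eta)$, an exact line search along the negative gradient. Multiplying $H$ by a constant and dividing $\gamma_0$ by it leaves the run unchanged. Thus there are also divergent examples with the customary choice $G_0=I$.

**Over-parameterization** At an interpolating minimum of the mean squared error, the positive eigenvalues of $H$ are proportional to those of the tangent kernel matrix of the training set. So $\kappa$ is the condition number of that matrix on its range. Exactly flat directions are harmless, but one nearly flat direction is enough for instability.

**General loss functions** Let $F$ be a $C^2$ loss whose Hessian at $x^*$ satisfies the hypotheses of Theorem 1(b). As $\delta\to0$, the functions $\delta^{-2}(F(x^*+\delta x)-F(x^*))$ converge to $f$ in $C^1$ on bounded sets. L-BFGS commutes with this rescaling. Any finite part of the divergent run has $u_i^\top v_i>0$, so it depends continuously on the loss. Hence, for every $C$, there are starting points arbitrarily close to $x^*$ from which the true excess loss grows by a factor of more than $C$.

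## 4 Two Stable Regimes

The second condition in (8) cannot simply be dropped. The following results are proved in Appendix B.

### 4.1 Long memory removes the constraint

**Proposition 1.** *Let $0<\eta<2$, and let $H$ have rank $r$. If*

$$m>r\kappa^4\max\Big\{1,\frac{\eta}{2-\eta}\Big\}^2,$$

*then the minimum is linearly stable and $f(x_t)\to0$ geometrically.*

For $\eta>2$, a run along an eigenvector with positive eigenvalue satisfies $x_{t+1}=(1-\eta)x_t$ for $t\ge1$, so the minimum is unstable. The threshold 2 predicted in [1] is therefore correct when the minimum is fixed and $m\to\infty$.

### 4.2 Lowering the learning rate can destabilize a minimum

**Proposition 2.** *If $H$ has rank two and $\eta=1$, the minimum is linearly stable for every $\kappa$ and every $m$.*

Fix $m$ and take a planar minimum with large $\kappa$. It is stable for $\eta\le2/\kappa$. It is unstable from $\eta=3/\kappa$ up to a constant depending only on $m$. It is stable again at $\eta=1$. Unlike for GD, the stable learning rates do not form an interval.

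## 5 Related Work and Discussion

The closest earlier work is the quasi-Newton discussion in [1]. The SGD theory of that paper has since been sharpened to an exact mean-square threshold [3] and a Lyapunov-exponent criterion [4]. Cohen et al. [5] studied adaptive gradient methods through the sharpness of the preconditioned Hessian. In our setting, the instability comes from the motion of the preconditioner.

Liu and Nocedal [2] proved linear convergence of L-BFGS on smooth strongly convex functions with a line search. Constant-step guarantees, such as those of Berahas et al. [6] and Meng et al. [7], require a step that is small in terms of spectral bounds. Theorem 1(a) is a statement of this kind. Theorem 1(b) shows that a restriction involving $\kappa$ is necessary even on quadratics, and identifies its exact asymptotic form.

Known failures of BFGS-type methods use nonconvex objectives, as in Dai [8] and Mascarenhas [9], or nonsmooth ones, as in Asl and Overton [10]. Diao [11] gives counterexamples under strong Wolfe line searches. By [2], such line searches cannot make L-BFGS fail on a strongly convex quadratic.

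**No memory and full memory** Omitting the updates (2) gives a Barzilai–Borwein method. It converges on every strongly convex quadratic for $\eta=1$ [12], and the analysis in [13] also covers shortened steps. With unlimited memory, convergence follows from the classical Frobenius-norm argument [14], which Proposition 1 adapts to a moving window. The divergence found here thus occurs between two convergent extremes.

Reducing a planar quasi-Newton iteration to scalar recurrences goes back to Powell [15]. The nested-interval argument in Appendix A is the standard one for topological horseshoes [16].

## 6 Conclusion

For small learning rates, the stability of a minimum under L-BFGS is decided by its condition number, with threshold $(2+o(1))/\eta$. No finite memory makes every minimum stable for all $\eta<2$.

Two questions remain open. First, Theorem 1 concerns stability against every perturbation. It does not show that a typical run diverges, and we do not know whether the divergent initializations can have positive measure. Second, we do not know whether L-BFGS with $\eta=1$ can diverge on a quadratic in three or more variables.

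## A Proof of Theorem 1

### A.1 Stability

In (3) we have $\gamma_t\lambda\le1\le\gamma_ta$ and $Q_tQ_t^\top\preceq I$. Therefore

$$\kappa^{-1}I\preceq\gamma_t\lambda I\preceq M_t\preceq\gamma_taI\preceq\kappa I.\tag{9}$$

If $\eta\kappa\le2$, then $\|I-\eta M_t\|\le1$. So $\|z_t\|\le\|z_1\|\le(1+\eta\gamma_0a)\|z_0\|$ for $t\ge1$, which proves (a).

### A.2 Reduction to one cycle

For (b), restrict to the plane of two eigenvectors with eigenvalues $\lambda$ and $a$. Rescale so that $H=\operatorname{diag}(1/\kappa,1)$. Reflections in the coordinate axes commute with the dynamics. Let $\zeta_t$ be the absolute value of the first coordinate of $z_t$.

We may assume $\varepsilon\le1$. We first choose a small $\sigma>0$ depending on $\varepsilon$, and then a small $c_\varepsilon$, which forces $\eta$ to be small. We use the following conventions.

- The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\varepsilon$ and $\sigma$.
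- The constants in $O_1(\cdot)$ are absolute.
- Each $o(1)$ tends to zero as $\eta\to0$, uniformly over $m$ and $\kappa$ satisfying (8) and over the runs considered.

Note that $1/\kappa\le\eta$. Put $W=[\sigma,(1+\varepsilon/4)\sigma]$. Call a run *ready* at time $t$ if, after reflections,

$$z_t=\zeta_t(1,\tau),\qquad\zeta_t>0,\qquad\tau\in W,\qquad\psi_t\in[\sigma\sqrt\eta,\sqrt\eta],$$

$$\psi_i\ge\sigma/2\quad(j\le i<t),\qquad\sum_{i=j}^{t-1}|\psi_{i+1}-\psi_i|\le2\sigma.$$

Consider a continuous one-parameter family of initializations. The iterates are continuous in the parameter as long as the preceding ones are nonzero. A compact parameter interval is a *crossing* at time $t$ if all its runs are ready at time $t$, with the same reflections, and $\psi_t$ attains both $\sigma\sqrt\eta$ and $\sqrt\eta$ on it.

**Lemma 1.** *Every crossing at time $t$ contains a crossing at some time $t'$, with $t<t'\le t+C\eta^{-1/2}$, on which*

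$$\zeta_k\ge(1+c\sqrt\eta)\,\zeta_t\qquad(t<k\le t').$$

We first deduce (b). For $p\in[\sigma\sqrt\eta,\sqrt\eta]$, take

$$z_0=\Big(1,\frac{\tan p}{\kappa}\Big),\qquad\gamma_0=\frac{\kappa h}{\eta},\qquad h=\frac{\sigma-\kappa^{-1}\tan p}{\sigma-\tan p}>1.$$

Then $z_1=z_0-h(1,\tan p)=-(h-1)(1,\sigma)$ and $\psi_1=p$. So this interval is a crossing at time 1.

Lemma 1 gives nested compact crossings at times $1=t_1<t_2<\cdots$. For a parameter in their intersection, $\zeta_k\ge(1+c\sqrt\eta)^n\zeta_1$ whenever $t_n<k\le t_{n+1}$. Here $n\ge(k-1)\sqrt\eta/C$. Since $f(x_k)\ge\zeta_k^2/2$ and $0<f(x_1)\le\zeta_1^2$, part (b) follows after decreasing $c_\varepsilon$.

It remains to prove Lemma 1. By homogeneity, normalize $\zeta_t=1$.

### A.3 The jump

For a ready run, $|\psi_j|\le3\sigma$, and the product in (4) lies in $[1-4\sigma^2,1]$. Hence

$$\frac{1-13\sigma^2}{\psi_t^2+1/\kappa}\le\rho_t\le\frac1{\sin^2\psi_t}.$$

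In particular, $\eta\rho_t\le C$. At $\psi_t=\sqrt\eta$ we have $\eta\rho_t\le1+o(1)$. At $\psi_t=\sigma\sqrt\eta$, for small $\sigma$, we have

$$\eta\rho_t\ge\frac{1-13\sigma^2}{\sigma^2+1/(2+\varepsilon)}\ge2+\frac\varepsilon2.$$

Also $b_t=\tau+o(1)$, and (5) gives

$$z_{t+1}=\big(1-\eta+\eta(\rho_t-1)b_t\sin\psi_t,\ \ (1-\eta)\tau-\eta(\rho_t-1)b_t\cos\psi_t\big).$$

Denote the slope of this vector by $-\tau'$. Then

$$\tau'=(\eta\rho_t-1)\tau+o(1).\tag{10}$$

So $\tau'$ takes values on both sides of $W$. Put

$$\tau_-=\sigma+\eta^{1/4},\qquad\tau_+=(1+\varepsilon/4)\sigma-\eta^{1/4}.$$

By continuity there is a subinterval $I_1$ on which $\tau'\in[\tau_-,\tau_+]$, with endpoints $p_\pm$ satisfying $\tau'(p_\pm)=\tau_\pm$. On $I_1$, (10) gives $1.7\le\eta\rho_t\le2.3$. Therefore

$$\zeta_{t+1}\ge1+\sigma^2\sqrt\eta.\tag{11}$$

By (6), $\psi_{t+1}-\psi_t=\pi/2-\omega$ with $\omega\asymp\eta$. Now change the sign of the second coordinate. In the new coordinates,

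$$\theta_{t+1}=\bar\theta:=\arctan\tau',\qquad\psi_{t+1}=\frac\pi2-\chi,\qquad\chi=|\psi_t|-\omega\asymp\sqrt\eta.\tag{12}$$

We must return to a crossing while losing less than the gain (11).

### A.4 The return when $m\ge2$

**Alignment with the Newton direction** We evaluate (4) at the times $k=t+1,\dots,t+m$, with $j=j(k)$.

*Time $k=t+1$.* Here $j\le t$. The product in (4) contains $\sin^2\omega\asymp\eta^2$, and its other factors have product $\asymp1$. Moreover $R(\psi_k)\asymp1$ and

$$R(\psi_j+\pi/2)-R(\psi_k)=(1-1/\kappa)(\sin^2\chi-\sin^2\psi_j).$$

The modulus of this difference is $\asymp1$ if $j<t$, and $\asymp\eta^{3/2}$ if $j=t$. Accordingly, $|\rho_{t+1}-1|\asymp\eta^2$ or $\eta^{7/2}$. The same case holds throughout $I_1$.

By (5), both $\psi_{t+2}$ and $\theta_{t+2}$ equal $\bar\theta+O(\eta^2)$. Thus $\cos(\psi_{t+2}-\psi_{t+1})\asymp1$. Since $|b_{t+1}|\asymp1$, (7) gives $|b_{t+2}|\asymp|\rho_{t+1}-1|$.

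*Times $t+2\le k\le t+m-1$.* We show by induction that the angles $\psi_i,\theta_i$ with $i\ge t+2$ equal $\bar\theta+O(\eta^2)$ and have total variation $O(\eta^2)$.

Suppose this holds up to time $k$. We still have $j\le t$, so the ratio in (4) lies in $[2,C]$ and the product is $\asymp\eta^2$. Hence $|\rho_k-1|\asymp\eta^2$ and $|b_{k+1}|\asymp\eta^2|b_k|$. Also $\|z_k\|\asymp1$, because $m\eta$ is small. By (5) and (6), both angles change by $O(|b_k|)$. These changes are bounded by a geometric series with sum $O(\eta^2)$, which closes the induction.

*Time $k=t+m$.* Now $j=t+1$. The ratio in (4) is $O(\eta)$ and the product is $\asymp1$. So $|\rho_k-1|\asymp1$ and $|b_{k+1}|\asymp|b_k|$. The angle estimates persist for this step.

Put $T=t+m+1$ and $\Delta_k=\theta_k-\psi_k$. All directions stored at time $T$ equal $\bar\theta+O(\eta^2)$. Multiplying the estimates for $b_k$ gives

$$\log\frac1{|\Delta_T|}=\ell\log\frac1\eta+O(m)=(1+o(1))\Lambda,\qquad\Lambda:=\ell\log\frac1\eta.\tag{13}$$

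Here $\ell$ is either $2m-2$ or $2m-\frac12$, and is constant on $I_1$. In particular, $\Delta_T$ does not vanish on $I_1$, so its sign is constant.

**Growth of the oscillation** Let $N$ be the first time $k\ge T$ with $|\Delta_k|>3\sigma^3$. We claim that for $T\le k<N$,

$$\Delta_{k+1}=-\mu_k\Delta_k,\qquad\mu_k=\frac{1+O_1(\sigma^2)}{\tau'^2},\qquad|\theta_{k+1}-\theta_k|\le C\eta|\Delta_k|.\tag{14}$$

Suppose this holds before time $k$. Since $\mu_i\ge2$, we have $\sum_{i=T}^k|\Delta_i|\le6\sigma^3$. Hence the total variation of $\theta$ since time $t+1$ is $O(\eta)$. The directions $\psi_{t+2},\dots,\psi_k$ then lie within $4\sigma^3$ of $\bar\theta$, with total variation at most $13\sigma^3$.

Formula (4) now gives $\rho_k=\tau'^{-2}(1+O_1(\sigma^2))$. Since $|\rho_k\Delta_k|\le4\sigma$, (6) gives

$$\psi_{k+1}-\psi_k=\rho_k\Delta_k\,(1+O_1(\sigma^2)).$$

Formula (5) gives the bound on $\theta_{k+1}-\theta_k$. Subtracting the two increments proves (14).

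By (13) and (14),

$$N-T=\frac{(1+o(1))\Lambda}{2\log(1/\tau')+O_1(\sigma^2)}.$$

We have $\tau_+/\tau_-\to1+\varepsilon/4$, and $\sigma$ is small in terms of $\varepsilon$. Therefore

$$N\le t+Cm\log(1/\eta),\qquad N(p_+)\ge N(p_-)+3.\tag{15}$$

**The next crossing** Choose $k\in\{N(p_-),N(p_-)+1\}$ with $(-1)^{k-T}\Delta_T<0$. Move from $p_+$ toward $p_-$, and stop at the first parameter $p$ where

$$\max_{T\le i\le k}|\Delta_i|=3\sigma^3.$$

Such a parameter exists by (15) and continuity. Between $p_+$ and $p$, (14) holds through time $k$. At $p$ it forces $\Delta_k=-3\sigma^3$.

At $p_+$ we have $k+1<N$, so $\psi_{k+1}\ge\sigma/2$. At $p$, using $\tau'\le1.25\sigma$, we have $\Delta_{k+1}\ge1.9\sigma$, so $\psi_{k+1}<0$. Hence $\psi_{k+1}$ maps some intermediate compact interval onto $[\sigma\sqrt\eta,\sqrt\eta]$.

On this interval, $\tan\theta_{k+1}=\tau'+O(\eta)\in W$. The earlier stored angles are at least $\sigma/2$. The total variation of the stored angles is at most $13\sigma^3+\psi_k\le2\sigma$. So the interval is a crossing at time $t'=k+1$. By (8) and (15), $t'-t\le C\eta^{-1/2}$.

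Every step from time $t+1$ to time $t'$ has $\rho_i\le C$ and $\|z_i\|\le2\zeta_i$. Thus $\zeta_{i+1}\ge(1-C\eta)\zeta_i$. The total relative loss is at most

$$Cm\eta\log(1/\eta)\le Cc_\varepsilon\sqrt\eta.$$

For small $c_\varepsilon$ this is less than half of the gain (11). This proves Lemma 1 for $m\ge2$.

### A.5 The return when $m=1$

For $k\ge t+1$ put $\chi_k=\pi/2-\psi_k$, so that $\chi_{t+1}=\chi$. Let $N$ be the first time with $\chi_k>\pi/3$. For $k<N$, and as long as $\tan\theta_k\in W$, formulas (4) and (6) read

$$\rho_k=\frac{\sin^2\chi_k+\kappa^{-1}\cos^2\chi_k}{\cos^2\chi_k+\kappa^{-1}\sin^2\chi_k}\le3,\qquad\chi_{k+1}-\chi_k=\arctan\big(\rho_k\cot(\theta_k+\chi_k)\big).\tag{16}$$

The sequence $\chi_k$ increases, and $1/\kappa\le C\chi_k^2$. So $\chi_{k+1}-\chi_k\asymp\chi_k^2$. Thus $1/\chi_k$ falls by at least $c$ per step, and there are at most $C\eta^{-1/2}$ such steps. Each changes $\theta$ by $O(\eta)$. Consequently $\tan\theta_k=\tau'+O(\sqrt\eta)$ stays in $W$ up to time $N$, and $N-t\le C\eta^{-1/2}$.

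**The loss** Since $\log\chi_k$ rises by at least $c\chi_k$ per step, $\sum_{k=t+1}^N\chi_k\le C\log(1/\eta)$. The step from $z_k$ has length at most $3\eta\|z_k\|$ and makes the angle $\chi_{k+1}$ with the sharp axis. It therefore changes $\zeta$ by at most $6\eta\chi_{k+1}\zeta_k$. The total relative loss up to time $N$ is $O(\eta\log(1/\eta))$, which is less than half of the gain (11).

**The exit time** Put $J(y)=\int_y^\infty(w^2+1/\kappa)^{-1}dw$. While $\chi_k\le\eta^{1/4}$, (16) gives

$$\chi_{k+1}-\chi_k=(1+o(1))\frac{\chi_k^2+1/\kappa}{\tau'}=o(\chi_k).$$

So $J(\chi_k)$ falls by $(1+o(1))/\tau'$ per step. The remaining steps number $O(\eta^{-1/4})$, and $J(\eta^{1/4})\le\eta^{-1/4}$, whereas $J(\chi)\asymp\eta^{-1/2}$. Hence

$$N-t=(1+o(1))\,\tau'J(\chi).$$

By (10) and $\tau\in W$, we have $\eta\rho_t\ge2-o(1)$ at $p_+$ and $\eta\rho_t\le2+o(1)$ at $p_-$. For $m=1$, (4) and (12) give $\rho_t=(1+o(1))/(\chi^2+1/\kappa)$. It follows that $\chi(p_+)\le(1+o(1))\chi(p_-)$, and so $J(\chi(p_+))\ge(1-o(1))J(\chi(p_-))$. Since $\tau_+/\tau_-\to1+\varepsilon/4$, we obtain $N(p_+)\ge N(p_-)+2$.

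**The next crossing** Let $k=N(p_-)$. Move from $p_+$ toward $p_-$, and stop at the first parameter $p$ where $\chi_k=\pi/3$. Between $p_+$ and $p$ we have $N\ge k+1$, so the estimates above hold through time $k+1$.

At $p_+$ we have $\psi_{k+1}\ge\pi/6$. At $p$ we have $\rho_k=3+o(1)$, and (16) gives $\psi_{k+1}=-\pi/6+O_1(\sigma)<0$. Hence $\psi_{k+1}$ maps some intermediate compact interval onto $[\sigma\sqrt\eta,\sqrt\eta]$. There are no earlier stored directions, so this interval is a crossing at time $k+1$. This completes the proof of Lemma 1 and of Theorem 1. ∎

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

Fix $k\ge1$, and put $S_t=P_t\cdots P_k$ and $\delta_t=\|S_t^\top e_{t+1}\|$ for $t\ge k$. Then $\|S_{t+1}\|_F^2=\|S_t\|_F^2-\delta_t^2$, so $\sum_t\delta_t^2\le r$.

For $k\le t<k+m$, the matrix $Q_t$ equals $S_t$ times a product of orthogonal projections. Hence $\|Q_t^\top e_{t+1}\|\le\delta_t$, and (3) gives $\|(M_t-I)e_{t+1}\|\le\kappa\delta_t$.

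The vector $M_tz_t$ is parallel to $e_{t+1}$. By (9), $M_t$ has condition number at most $\kappa$. Therefore

$$\|(M_t-I)z_t\|=\|M_t^{-1}(M_t-I)M_tz_t\|\le\kappa^2\delta_t\|z_t\|.$$

So $\|z_{t+1}\|\le(|1-\eta|+\eta\kappa^2\delta_t)\|z_t\|$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$\|z_{k+m}\|\le\Big(|1-\eta|+\eta\kappa^2\sqrt{r/m}\Big)^m\|z_k\|.$$

The bracket is less than 1 by hypothesis, and (9) bounds the growth within each block of $m$ steps. ∎

### B.2 Proof of Proposition 2

Rescale so that $H=\operatorname{diag}(1/\kappa,1)$. For $\eta=1$, (5) reads $z_{k+1}=(1-\rho_k)b_kn_k$. By (9), it suffices to prove $|b_k|\le\|z_2\|$ for $k\ge2$. If $b_k=0$, the next iterate is zero, so we consider only indices with $b_k\ne0$.

Put $\phi_k=\psi_k-\psi_{k-1}$. Since $z_k$ is parallel to $n_{k-1}$, formulas (5) and (6) give

$$|b_k|=\|z_k\||\cos\phi_k|,\qquad\|z_{k+1}\|=|1-\rho_k||b_k|,\qquad\tan\phi_k\tan\phi_{k+1}=\rho_k>0.$$

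All turns have the same sign, so after a reflection we may take $\phi_k\in(0,\pi/2)$.

Call $k$ *expanding* if $\rho_k>2$. If $k$ is not expanding, then $|b_{k+1}|\le\|z_{k+1}\|\le|b_k|$. By induction, it therefore suffices to prove $|b_{l+1}|\le\|z_i\|$ whenever $i,\dots,l$ are all expanding. The identities above give

$$\frac{|b_{l+1}|}{\|z_i\|}=\sin\phi_i\sin\phi_{l+1}\prod_{k=i}^l\Big(1-\frac1{\rho_k}\Big)\prod_{k=i+1}^l\frac{\sin^2\phi_k}{\cos\phi_k}.\tag{17}$$

By (4), $\rho_k\le1/\sin^2\psi_k$. So an expanding index has $\psi_k\in(-\pi/4,\pi/4)$ modulo $\pi$. Each turn is less than $\pi/2$, so $\psi_i,\dots,\psi_l$ lie in a single such interval. Hence at most one of $\phi_{i+1},\dots,\phi_l$ exceeds $\pi/4$. Each of the others satisfies $\sin^2\phi_k/\cos\phi_k\le1$.

Suppose that $\phi=\phi_k>\pi/4$ for some $i<k\le l$. Write $\psi_{k-1}=-\alpha$ and $\psi_k=\beta$, with $\alpha,\beta\in(0,\pi/4)$. Put $p=\tan\alpha$ and $q=\tan\beta$. It remains to show that

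$$E:=\Big(1-\frac1{\rho_{k-1}}\Big)\Big(1-\frac1{\rho_k}\Big)\frac{\sin^2\phi}{\cos\phi}\le1.$$

If $m=1$, then (4) gives $\rho_{k-1}\le p^{-2}$ and $\rho_k\le q^{-2}$. Hence

$$E\le(1-p^2)(1-q^2)\tan\phi\le(1-pq)^2\,\frac{p+q}{1-pq}\le(1-pq)(1+pq)\le1.$$

If $m\ge2$, then (4) gives $\rho_k-1\le\cos^2\phi/q^2$, so $1-1/\rho_k\le\cos^2\phi/(\cos^2\phi+q^2)$. Also

$$1-\frac1{\rho_{k-1}}\le\cos^2\alpha=\cos^2(\phi-\beta)\le(\cos\phi+q)^2\le2(\cos^2\phi+q^2).$$

Hence $E\le2\cos\phi\sin^2\phi\le1$.

In both cases the right side of (17) is at most 1. ∎
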